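# A short proof of the deterministic reduction for robust lot sizing with storage deterioration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single item lot sizing with proportional storage losses, storage bounds, and nonnegative linear storage costs. Production is fixed in advance, and the storage adapts to a demand vector from an uncertainty set. Coniglio, Koster, and Spiekermann showed that, if linear functions can be optimized over this set in polynomial time, the problem reduces to a deterministic one with modified demands and storage upper bounds. We give a short, self-contained proof of their theorem. Written in terms of cumulative demands, discounted by the losses, their recursive definition of the modified demand becomes a single explicit identity, from which every part of the theorem follows without induction.

## 1 Introduction

In Lot Sizing (LS), one decides when and how much to produce so as to meet a sequence of demands at minimum cost. When the product is heat or power, part of the stock is lost in each period, the storage is bounded, and production often has to be scheduled before the demands are known.

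For this setting, Coniglio, Koster, and Spiekermann [CKS16, Theorem 1] proved that the two-stage robust problem is equivalent to one deterministic instance, which can be built in polynomial time whenever linear optimization over the uncertainty set is polynomial. They construct the modified demands one period at a time, each by a maximization involving all the earlier ones. Their proof rests on four auxiliary relations, whose derivations are given in a separate appendix.

In this note, we prove the same theorem from one observation: *the discounted cumulative modified demand equals the largest discounted cumulative demand in the uncertainty set.* This is just the original definition with one term moved across the equality sign. It removes the recursion, and it shows that the storage in each scenario differs from the deterministic storage by an offset that does not depend on the production plan. No lemma or outside result is needed.

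Section 2 discusses earlier work and the ideas we borrow from it. Section 3 states the two problems and proves the theorem. Section 4 specializes the formulas to discrete scenarios, and Section 5 concludes.

## 2 Previous work

### 2.1 Deterministic case

Writing the stock as cumulative production minus cumulative demand is a standard device in lot sizing. See the monograph [PW06] or, for a recent use, Mehiri, Absi, and Suzanne [MAS26]. Lot sizing with a deteriorating stock is studied by Hsu [Hsu00]. With proportional losses, the cumulative sums become discounted ones, as in [CKS16, Equation (2)].

### 2.2 Uncertain case

Bookbinder and Tan [BT88] reduce a stochastic problem with service-level constraints, in which all lot sizes are fixed at the outset, to a deterministic one. Their demands are differences of quantiles of the cumulative demand, and our formula for the modified demand is a worst-case, discounted analogue of theirs. Bertsimas and Thiele [BT06] obtain a deterministic problem with modified demands for a robust model with backlogging and budgeted uncertainty. Guillaume, Kasperski, and Zieliński [GKZ20] place the uncertainty directly on the cumulative demands. Splitting a state into a nominal part and an error that is independent of the decisions, and then tightening the bounds by the range of that error, is the usual constraint tightening argument of robust control [CRZ01].

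The theorem below, including its modified data, is due to [CKS16]. That work is continued in a journal article [CKS18] and in Spiekermann's thesis [Spi19]. Our contribution is only the proof, which applies the standard ideas above directly to the definition of the modified demand. Our comparison is with the argument printed in [CKS16]: we have not been able to consult the derivations in its online appendix, in [CKS18], or in [Spi19].

## 3 Robust lot sizing under demand uncertainty

### 3.1 The deterministic problem

Let $T=\{1,\dots,n\}$. Period $t$ has a demand $d_t\ge0$, a conservation factor $\alpha_t\in(0,1]$, a unit storage cost $c_t\ge0$, and storage bounds $\underline U_t,\overline U_t$. The initial storage $u_0\ge 0$ is given. A *production plan* is a pair $(q,z)$ in

$$X=\{(q,z)\in\mathbb R_+^n\times\{0,1\}^n:\ z_t\underline Q_t\le q_t\le z_t\overline Q_t\ \ \forall t\in T\},$$

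and its production cost $f(q,z)$ is arbitrary. The problem is

$$
\begin{aligned}
\text{(LS-DET)}\qquad \min_{(q,z)\in X,\ u}\quad & f(q,z)+\sum_{t\in T}c_tu_t\\
\text{s.t.}\quad & u_t=\alpha_tu_{t-1}+q_t-d_t && \forall t\in T\\
& \underline U_t\le u_t\le\overline U_t && \forall t\in T.
\end{aligned}
$$

The constraint $u_t\ge0$ of [CKS16] is included in the lower bound: replacing $\underline U_t$ by $\max\{\underline U_t,0\}$, we take $\underline U_t\ge0$ throughout.

For $x\in\mathbb R^n$, define the *discounted cumulative sums* by $W_0(x)=0$ and

$$W_t(x)=\sum_{i=1}^t\Big(\prod_{k=i+1}^t\alpha_k\Big)x_i=\alpha_tW_{t-1}(x)+x_t\qquad\forall t\in T.\tag{1}$$

Each $W_t$ is linear, and the balance equations have the unique solution

$$u_t=\alpha_1\cdots\alpha_t\,u_0+W_t(q)-W_t(d).\tag{2}$$

### 3.2 Uncertain demands

Now let $d$ range over a nonempty set $D\subseteq\mathbb R^n_+$. The plan is chosen first, whereas the storage $u(d)$ depends on the realization. With $u_0(d)=u_0$, the robust problem is

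$$
\begin{aligned}
\text{(LS-ROB2)}\qquad \min_{(q,z)\in X,\ u(\cdot),\ \eta\ge0}\quad & f(q,z)+\eta\\
\text{s.t.}\quad & u_t(d)=\alpha_tu_{t-1}(d)+q_t-d_t && \forall t\in T,\ d\in D\\
& \underline U_t\le u_t(d)\le\overline U_t && \forall t\in T,\ d\in D\\
& \eta\ge\sum_{t\in T}c_tu_t(d) && \forall d\in D.
\end{aligned}
$$

In both problems, the plan determines the storage through (2), and we call the plan *feasible* if this storage respects the bounds. Since $c\ge 0$ and $\underline U\ge0$, the constraint $\eta\ge0$ is redundant. The robust cost of a feasible plan is therefore $f(q,z)+\max_{d\in D}\sum_tc_tu_t(d)$.

### 3.3 Reducing LS-ROB2 to LS-DET

**Theorem 1** (Coniglio, Koster, and Spiekermann). *Suppose that linear functions can be optimized over $D$ in polynomial time. For $t\in T$, let*

$$d'_t=\max_{d\in D}\Big\{d_t-\sum_{i=1}^{t-1}\Big(\prod_{k=i+1}^t\alpha_k\Big)(d'_i-d_i)\Big\},\tag{3a}$$

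$$\Delta_t=\max_{d\in D}\Big\{\sum_{i=1}^{t}\Big(\prod_{k=i+1}^t\alpha_k\Big)(d'_i-d_i)\Big\},\qquad \overline U'_t=\overline U_t-\Delta_t.\tag{3b}$$

*Then $d'\ge0$, and $d'$ and $\overline U'$ can be computed in polynomial time. LS-ROB2 has the same feasible plans as the instance of LS-DET with demands $d'$ and storage upper bounds $\overline U'$. On these plans, the two costs differ by a constant. In particular, the two problems have the same optimal plans.*

*Proof.* Let $M_t$ and $m_t$ be the maximum and the minimum of $W_t$ over $D$. By (1), the expression in braces in (3a) is $W_t(d)-\alpha_tW_{t-1}(d')$. Its last term does not depend on $d$, and moving that term to the left-hand side gives

$$W_t(d')=M_t.\tag{4}$$

This also holds for $t=0$, where both sides vanish. By (1), (3b), and (4),

$$d'_t=M_t-\alpha_tM_{t-1},\qquad \Delta_t=M_t-m_t.\tag{5}$$

The new data thus come from $2n$ linear optimizations over $D$, whose coefficients are products of fewer than $n$ input numbers. This takes polynomial time. Moreover, $W_t(d)\ge\alpha_tW_{t-1}(d)$ for all $d\in D$, as $d_t\ge0$. Taking maxima gives $M_t\ge\alpha_tM_{t-1}$, that is, $d'_t\ge0$.

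Now fix a plan, and let $u$ and $u(d)$ be its storage under the demands $d'$ and $d$. By (2) and (4),

$$u_t(d)=u_t+\big(M_t-W_t(d)\big).\tag{6}$$

The offset in parentheses does not depend on the plan. Over $D$, its minimum is $0$ and its maximum is $\Delta_t$. Hence $\underline U_t\le u_t(d)\le\overline U_t$ holds for all $d\in D$ if and only if $\underline U_t\le u_t\le\overline U_t-\Delta_t$, so the feasible plans coincide. By (6), the robust cost of such a plan exceeds its deterministic cost by

$$K=\max_{d\in D}\sum_{t\in T}c_t\big(M_t-W_t(d)\big),$$

which is the same for every plan. ∎

The four auxiliary relations (7a)–(7d) of [CKS16] need no separate derivations. The first is $d'\ge0$, and the other three are the minimum, the maximum, and the maximum cost-weighted sum of (6). Furthermore, the $2n$ optimizations in (5) are independent of one another. One more yields $K$, and with it the robust optimal value from the deterministic one.

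The complexity statement of [CKS16] follows as it does there.

**Corollary 1.** *Fix any restrictions on the data other than the demands and the storage upper bounds. Let $D$ range over a family of uncertainty sets that contains all singletons and admits linear optimization in polynomial time. Then the corresponding versions of LS-ROB2 and LS-DET are polynomially equivalent.*

*Proof.* Theorem 1 reduces LS-ROB2 to LS-DET and alters only the demands and the storage upper bounds. Conversely, LS-DET is LS-ROB2 with $D=\{d\}$. ∎

The proof also covers the extensions in [CKS16, Remark 1].

**Remark 1.** No property of $X$ or $f$ was used, so further constraints on $(q,z)$ may be added. The value $\overline U_t=\infty$ is allowed. The assumption $D\subseteq\mathbb R^n_+$ was used only to obtain $d'\ge0$, so the rest of the theorem holds for demands of either sign.

**Remark 2.** The assumption $c\ge0$, implicit in [CKS16], serves only to make $\eta\ge0$ redundant. If $\eta$ is left free, the proof applies to storage costs of either sign. If $\eta\ge0$ is kept, negative costs must be excluded. For example, take $n=1$, $u_0=0$, $D=\{0\}$, production and storage bounds $[0,1]$, $f(q,z)=q_1$, and $c_1=-2$. Then LS-DET selects $q_1=1$, whereas LS-ROB2 selects $q_1=0$.

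## 4 Application to discrete scenarios

The cogeneration experiments of [CKS16] describe the heat demand by a finite list of scenarios. For such a list, (1) gives $W_1(d),\dots,W_n(d)$ in one pass over each scenario. By (5), the deterministic instance and the constant $K$ are then obtained with $O(n|D|)$ arithmetic operations and comparisons.

As an illustration, let $n=2$, $\alpha_2=\tfrac12$, $c=(1,1)$, and $D=\{(4,0),(0,3)\}$. The two scenarios have discounted cumulative demands $(4,2)$ and $(0,3)$. Hence $M=(4,3)$ and $m=(0,2)$, and (5) gives

$$d'=(4,1),\qquad\Delta=(4,1).$$

The offsets in (6) are $(0,1)$ and $(4,0)$, so $K=4$. Here $d'$ lies outside the convex hull of $D$, because the two entries of $M$ come from different scenarios. The proof never requires one scenario to be the worst in all periods.

## 5 Concluding remarks

We have reproved the reduction of [CKS16] under its original hypotheses. In discounted cumulative terms, the deterministic instance has a simple description: its demand is the upper envelope of the scenarios, and its storage upper bound is lowered by the gap between the upper and lower envelopes. The argument uses that production is fixed in advance and that the storage cost is linear. It makes no claim about models in which production reacts to the observed demand.
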